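# The worst-case error rate of cross-validated confidence bands for time series

Claude

*Autonomous unpublished manuscript*

**Abstract** A confidence band for $N$ time series of length $M$ can be built by greedily discarding the series that add most to the envelope of the data. Korpela, Puolamäki and Gionis choose the number of discarded series by cross validation, with the aim of keeping the family-wise error rate (FWER) below a target $\alpha$. We determine how far this aim is met. Suppose that the folds contain $m$ series each and that the search extends to a constant fraction of $N$ removals. We show that, as $N\to\infty$, the worst FWER over all lengths $M$ and all i.i.d. data is
$$1-\max(0,\,1-m\alpha)^{1/m}+o(1).$$
For leave-one-out cross validation we prove the finite-sample bound $(\lfloor\alpha N\rfloor+1)/(N+1)$ for all exchangeable data. With a fixed number of folds, in contrast, the FWER for large $N$ can exceed 63 % already at $M=N/2$, however small the fixed target is. We also show that the leave-one-out guarantee fails for bands based on Euclidean distance, and that the leave-one-out greedy band can be computed within the time bound of one greedy run.

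**Keywords** Confidence band · Time series · Family-wise error rate · Cross validation · Lower bound

## 1 Introduction

A confidence band summarizes a collection of time series by an upper and a lower curve. A new series that leaves the band at some point raises an alarm. The probability of an alarm for a series from the same source as the data is the *family-wise error rate* (FWER).

Korpela et al. (2014) construct such bands in two stages. A greedy algorithm for the *minimum width envelope* (MWE) problem removes series one at a time, always taking the one whose removal shrinks the envelope most. Cross validation then selects the number of removals $K_{\rm eff}$, and the algorithm is run for that many steps on all the data. The procedure is presented as guaranteeing FWER control, and the claim is supported by experiments.

No general theorem supplies this guarantee, because the band that is reported is not among the bands that were tested. For an arbitrary fitting algorithm, even leave-one-out calibration followed by refitting can have error probability one. The standard remedy, the jackknife+, changes the reported set and guarantees $2\alpha$ (Barber et al. 2021).

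In this work we find the asymptotically exact worst case for the greedy band. It is governed by the number $m$ of series in a fold, and equals
$$w_m(\alpha)=1-\max(0,\,1-m\alpha)^{1/m}. \tag{1}$$
As an example, Table 1 shows the values for a nominal 90 % band. Leaving out one series at a time is valid. Leaving out two is not, and leaving out ten gives no protection in the worst case.

**Table 1** Limiting worst-case FWER for $\alpha=0.1$, over i.i.d. series of any length

| Fold size $m$ | 1 | 2 | 5 | 8 | 9 | $\ge 10$ |
|---|---|---|---|---|---|---|
| $w_m(0.1)$ | .100 | .106 | .129 | .182 | .226 | 1 |

In summary, we make the following contributions:

1. A finite-sample upper bound on the FWER for exchangeable data, which does not depend on $M$,
2. I.i.d. examples that match the bound asymptotically for every fold size,
3. An example showing that the leave-one-out guarantee does not extend to Euclidean distance bands, and
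4. An algorithm that computes all leave-one-out errors during a single greedy run.

We begin by defining the procedure and stating the main result. We then establish an ordering property of the greedy algorithm and derive the upper bound from it. After that we construct the examples and review earlier work. The algorithm is given in the Appendix.

## 2 Problem definition

### 2.1 The greedy band

A *dataset* $S$ is a finite multiset of vectors in $\mathbb R^M$, whose coordinates we call *columns*. We write $S+x$ and $S-x$ for adding and deleting one copy of $x$. The *envelope* ${\rm env}(S)$ is the smallest axis-parallel box containing $S$, and $U(S)$ is the sum of its side lengths. Clearly
$$U(S+x)\ge U(S),\quad\text{with equality if and only if } x\in{\rm env}(S). \tag{2}$$

The *gain* of a series $y$ in a dataset $A$ is $U(A)-U(A-y)$, which is the $L_1$ distance from $y$ to ${\rm env}(A-y)$. A *greedy step* removes a series of largest gain. To make the step independent of the order of the rows, we fix two conventions. Ties go to the lexicographically smallest series, and if all gains are zero the step is *idle* and removes nothing. In particular, a series that occurs twice is never removed.

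For $0\le k<|S|$, let $S^k$ be the dataset that remains after $k$ steps, and let $B_k(S)={\rm env}(S^k)$. These bands are nested: $B_0(S)\supseteq B_1(S)\supseteq\cdots$.

### 2.2 The worst-case FWER problem

Let $S=\{x_1,\dots,x_N\}$, where $N=Lm$ and $L\ge2$. Fix a level $\alpha\in(0,1)$ and a search limit $K_{\max}\le N-m-1$. The control procedure (Korpela et al. 2014, Algorithms 3 and 4) partitions the rows uniformly at random into folds $F_1,\dots,F_L$ of size $m$, and counts the *errors*
$$e(k)=\sum_{l=1}^{L}\bigl|\{x\in F_l: x\notin B_k(S-F_l)\}\bigr| .$$
It returns $B_{K_{\rm eff}}(S)$, where $K_{\rm eff}$ is the largest $k\in\{0,\dots,K_{\max}\}$ with $e(k)\le\alpha N$. If there is no such $k$, it returns no band and raises no alarm.

The FWER is the probability that a band is returned and a further series $x_{N+1}$ lies outside it. The probability is over the folds and all $N+1$ series.

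**Problem 1** *Worst-case FWER.* Given $\alpha$, $N$, $m$ and $K_{\max}$, find the supremum of the FWER over all lengths $M$ and all distributions on $\mathbb R^M$, when $x_1,\dots,x_{N+1}$ are i.i.d.

For the lower bounds we assume that the search is not cut short:
$$K_{\max}\ge\kappa N\quad\text{for some constant }\kappa>0. \tag{3}$$
This covers the untruncated search. For fixed $L$ it also covers the limit $\lceil\alpha m\rceil$ in the original pseudocode.

**Theorem 1** *Fix $\alpha\in(0,1)$ and assume (3). For any sequence of fold sizes $m=m(N)\le N/2$ dividing $N$, the supremum in Problem 1 is $w_m(\alpha)+o(1)$ as $N\to\infty$.*

We have $w_1(\alpha)=\alpha$, whereas $w_m(\alpha)>\alpha$ for every $m\ge2$ by Bernoulli's inequality. Theorem 1 will follow from Theorems 2–4.

## 3 Properties of the greedy algorithm

Deleting one series can change all later choices of the greedy algorithm. We show that such changes always go in one direction with respect to a suitable order.

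The *record* of a step that removes $y$ from $A$ is the pair $(U(A-y),y)$. The record of an idle step is $(U(A),\mathbf 0)$. Records are compared lexicographically, so a step that is not idle chooses the smallest available pair. The *signature* $\sigma_k(S)$ is the list consisting of $U(S)$ followed by the records of the first $k$ steps. Signatures are also compared lexicographically.

**Lemma 1** *Let $S$ be a dataset, $x$ a series, and $0\le k<|S|$.*

*(a) If $x\in B_k(S)$, then $(S+x)^k=S^k+x$, $B_k(S+x)=B_k(S)$ and $\sigma_k(S+x)=\sigma_k(S)$.*

*(b) If $x\notin B_k(S)$, then $\sigma_k(S+x)>\sigma_k(S)$.*

*Proof* Consider first one step, which takes $A$ to $A'$, and let $x\in{\rm env}(A)$. We claim that if $x\in{\rm env}(A')$, then the step on $A+x$ has the same record and leads to $A'+x$, and that otherwise it has a larger record.

If the step on $A$ is idle, then $A'=A$. By (2), every deletion from $A+x$ leaves size at least $U(A)=U(A+x)$. Hence the step on $A+x$ is idle too.

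Now let the step on $A$ remove $y$, so that $U(A-y)<U(A)$. On $A+x$, being idle or deleting the added $x$ leaves size $U(A)$ and gives a larger pair. Deleting $z\in A$ gives
$$(U(A-z+x),z)\ \ge\ (U(A-z),z)\ \ge\ (U(A-y),y).$$
By (2), both inequalities are equalities exactly when $z=y$ and $x\in{\rm env}(A-y)$. This proves the claim.

If $x\notin B_0(S)$, then (b) follows from (2). Otherwise we apply the claim to $A=S^0,S^1,\dots$ in turn. The records agree as long as $x$ stays in the band, which gives (a). At the first step that leaves $x$ outside, the run on $S+x$ has the larger record, which gives (b). □

Consider now a dataset $T$ of $N+1$ series. Number them $t_1,\dots,t_{N+1}$ so that
$$\sigma_k(T-t_1)\le\sigma_k(T-t_2)\le\dots\le\sigma_k(T-t_{N+1}) \tag{4}$$
for $k=K_{\max}$. Shorter signatures are prefixes of longer ones, so the same numbering satisfies (4) for every $k\le K_{\max}$. This is what will allow $k$ to depend on the data.

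**Lemma 2** *Let $k\le K_{\max}$ and $i<j$. If $t_j\notin B_k(T-t_j)$, then $t_i\notin B_k(T-t_j-t_i)$.*

*Proof* Write $A=T-t_i-t_j$ and suppose that $t_i\in B_k(A)$. By (4) and Lemma 1(a),
$$\sigma_k(A+t_j)\le\sigma_k(A+t_i)=\sigma_k(A).$$
Lemma 1(b) then gives $t_j\in B_k(A)$. But $B_k(A)=B_k(A+t_i)=B_k(T-t_j)$ by Lemma 1(a), a contradiction. □

## 4 Controlling the FWER

Lemma 2 says that an alarm for the new series forces a leave-one-out error for every series that precedes it in the order (4). It remains to count the folds that contain those series.

**Theorem 2** *Let $x_1,\dots,x_{N+1}$ be exchangeable series of any length, and let $a=\lfloor\alpha N\rfloor$. If $m\alpha<1$, then for any search limit*
$${\rm FWER}\ \le\ 1-\prod_{i=0}^{a}\frac{N-im}{N-im+1}\ \le\ w_m\!\left(\alpha+\frac1N\right). \tag{5}$$
*In particular, for $m=1$ the FWER is at most $(a+1)/(N+1)$.*

*Proof* Condition on the multiset $T$ of all $N+1$ series, numbered as in (4). There are $N$ positions in the folds and one position for the new series. By exchangeability, we may take the assignment of $t_1,\dots,t_{N+1}$ to these positions to be uniformly random.

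Suppose that the new series is $t_j$ and that it raises an alarm. Put $S=T-t_j$ and $k=K_{\rm eff}$. By Lemma 2, $t_i\notin B_k(S-t_i)$ for all $i<j$.

Let $F$ be a fold containing such a $t_i$. If all members of $F$ were in $B_k(S-F)$, we could add the members of $F-t_i$ back one at a time without changing the band, by Lemma 1(a). This would give $t_i\in B_k(S-t_i)$. Hence $F$ contributes at least one error to $e(k)$. Since $e(k)\le a$, an alarm implies that $t_1,\dots,t_{j-1}$ meet at most $a$ folds.

Now reveal the positions of $t_1,t_2,\dots$ in order. Suppose that $i$ folds have been met and the position of the new series is still free. The next series that falls outside these $i$ folds is uniform over $N-im+1$ positions, and $N-im$ of them belong to new folds. Since $a<L$, the probability that $a+1$ folds are met before the new series is placed is the product in (5). This proves the first inequality. For $m=1$ the product telescopes to $(N-a)/(N+1)$.

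For the second inequality, write $n=L-i$. The corresponding factor is $(1+1/(mn))^{-1}\ge e^{-1/(mn)}\ge(1-1/n)^{1/m}$. The product is therefore at least $(1-m(a+1)/N)^{1/m}$. □

The proof applies to any integer threshold $0\le a<L$. Thus, if $\alpha\ge1/(N+1)$, leave-one-out cross validation with the rule $e(k)\le\lfloor\alpha(N+1)\rfloor-1$ has FWER at most $\alpha$.

## 5 Worst-case examples

Our examples share one mechanism. Many *ordinary* series stay inside the band only because of a few *guard* series, so the error rate jumps when the guards are gone. We arrange that holding out a fold delays the removal of the guards. Cross validation then approves a number of steps that is safe on the training sets but too large on the full dataset.

Throughout this section the series are i.i.d., $\alpha$ is fixed, and (3) holds. The distributions depend on $N$. "With high probability" means with probability tending to one.

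### 5.1 Large folds

**Theorem 3** *Let $N\to\infty$ with $m\to\infty$, $m\le N/2$ and $2M/N\to\mu\in(0,\infty)$, and assume (3). For every $\epsilon>0$ there are distributions on $\mathbb R^M$ for which*
$$\liminf\ {\rm FWER}\ \ge\ \mu\,(1-e^{-1/\mu})-\epsilon .$$

The bound does not depend on $\alpha$. The quantity $\mu(1-e^{-1/\mu})$ is about $0.632$ for $M=N/2$ and tends to one as $\mu\to\infty$. The theorem covers every fixed number of folds, including the value $L=4$ used by Korpela et al. (2014).

*Proof* Fix $0<\delta<\min(\alpha,\kappa,\mu)$ and put $\gamma=m^{1/3}/N$. Divide the columns into $q=\lceil\delta N/4\rceil$ decoy columns and $p=M-q$ ordinary columns. A series is of one of three types, and is zero wherever no value is specified.

- With probability $\delta$ it is a *decoy*. It has the value $7M$ in one uniformly chosen decoy column.
- With probability $\gamma$ it is a *guard*. It has one common value in all ordinary columns, with a uniformly random sign and an amplitude uniform on $(2,3)$.
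- Otherwise it is *ordinary*. It has a value uniform on $(-1,1)$ in one uniformly chosen ordinary column.

*The greedy run.* Call a decoy *lone* if no other decoy shares its column, and let $\ell(A)$ be the number of lone decoys in $A$. Suppose that $A$ contains guards of both signs. A lone decoy then has gain at least $7M$, the other decoys have gain zero, and every other series has gain at most $6p$. The first $\ell(A)$ steps therefore remove the lone decoys. The guards survive these steps, so
$$B_k(A)\text{ contains every possible ordinary series for }k\le\ell(A). \tag{6}$$

Let $g$ be the number of guards in $S$. With high probability, $g\le2m^{1/3}$, both signs occur, and at least two decoy columns hold more than one decoy. Also with high probability, any two guard amplitudes differ by more than $1/p$, since the expected number of closer pairs is at most $N^2\gamma^2/p\to0$.

On these events the repeated decoys keep $\mathbf 0$ in the envelope, so an ordinary series always has gain below one. An outermost guard has gain above one. Hence the guards are removed directly after the lone decoys, and none is left after
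$$k^*=\ell(S)+g$$
steps.

*The delay.* Fix a fold $F$ and put $\Delta=\ell(S-F)-\ell(S)$. Let $\pi=\delta/q=(4+o(1))/N$. The expected number of lone decoys among $n$ series is $f(n)=n\delta(1-\pi)^{n-1}$. Uniformly for $N/2\le n<N$,
$$f(n)-f(n+1)=\delta(1-\pi)^{n-1}\bigl((n+1)\pi-1\bigr)\ \ge\ \delta e^{-4}-o(1).$$
Thus $\mathbb E\Delta\ge(\delta e^{-4}-o(1))m$.

The Efron–Stein inequality (Steele 1986) bounds the variance of a function of independent variables by half the sum of the expected squared changes caused by resampling each variable. Resampling a member of $F$ changes $\Delta$ by at most 2. Resampling any other series changes it by at most 4, and only if the old or the new series is a decoy that shares its column with a decoy of $F$. This event has probability at most $2m/q$. Hence ${\rm Var}\,\Delta\le2m+16Nm/q=O(m)$.

Call $F$ *delayed* if $\Delta\ge g$ and $S-F$ contains guards of both signs. By Chebyshev's inequality each fold is delayed with high probability. By Markov's inequality, with high probability all but a vanishing fraction of the folds are delayed.

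*The error rate.* By (6), only decoys and guards in a delayed fold can be errors at step $k^*$. So with high probability $e(k^*)\le(\delta+o(1))N\le\alpha N$ and $k^*\le(\delta+o(1))N\le K_{\max}$. Then $K_{\rm eff}\ge k^*$, and the returned band is the envelope of a set without guards.

A new ordinary series lies outside this band if its absolute value exceeds that of all $Y$ sampled ordinary series with the same column and sign. Given $Y$, this has probability $1/(1+Y)$. The law of $Y$ tends to the Poisson law with mean $\theta=(1-\delta)/(\mu-\delta/2)$. Therefore
$$\liminf\ {\rm FWER}\ \ge\ (1-\delta)\,\frac{1-e^{-\theta}}{\theta}. \tag{7}$$
The right-hand side tends to $\mu(1-e^{-1/\mu})$ as $\delta\to0$. □

### 5.2 Folds of constant size

The proof of Theorem 2 charges one error to each fold that is met. To match it, we need a distribution for which almost no fold makes a second error. We therefore expose the ordinary series in many small stages. As soon as one member of a fold is exposed, the run without that fold will be delayed for longer than all remaining stages take on the full dataset.

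**Theorem 4** *Fix $m\ge1$ and $\epsilon>0$, and assume (3). For every sufficiently large multiple $N$ of $m$ there is a distribution on $\mathbb R^M$, with $M\le N^7$, that has the following property. With probability at least $1-\epsilon$, the procedure returns a band that excludes probability mass at least $w_m(\alpha)-\epsilon$.*

*Proof* Choose $v>0$ with $w_m(\alpha)-\epsilon/2<v<w_m(\alpha)$. Then $v<1$ and $1-(1-v)^m<m\alpha$. Choose a number of stages $r>\max(1,2/\epsilon)$ such that
$$\frac{1-(1-v)^m}{m}+\frac{m^2}{2r}<\alpha. \tag{8}$$
Define the constants $C=r^2$ and $D_s=(4C)^{r-s}$, and put
$$\lambda=N^{1/10},\qquad Q=N^3,\qquad H=N^6,\qquad Z=\{c\in\mathbb Z:|c-vN/r|\le N^{3/5}\}.$$
For large $N$ we have $Z\subseteq\{1,\dots,N\}$. Let $\rho(c)\in\{1,\dots,C\}$ be congruent to $-c$ modulo $C$. Then $\rho(c-1)=\rho(c)+1$ unless $C$ divides $c$.

*The distribution.* For $1\le s\le r$ and $c\in Z$ we have the following disjoint groups, each consisting of $Q$ equally likely series:

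- an *ordinary group* $O_s$, of total probability $v/r$,
- a *guard group* $G_s$, of total probability $\lambda/N$,
- a *timer group* $W_{s,c}$, of total probability $\rho(c)D_s\lambda/N$.

Guards and timers together have probability $O(N^{-3/10})$. The remaining probability, which tends to $1-v$, goes to the zero series.

We define the series column by column. In the column $(Y,h)$, the members of the set $Y$ have the value $h$ and all other series have the value zero. With $b_c=2(N+1-c)$, the columns are:

1. $(\{y\},\,H)$ for $y\in G_1$,
2. $(\{y\}\cup W_{s-1,c},\,(2s-1)H)$ for $s\ge2$, $c\in Z$ and $y\in G_s$,
3. $(\{y,o\}\cup G_s,\,b_c)$ for all $s$ and $c$, $y\in W_{s,c}$ and $o\in O_s$,
4. $(\{y\}\cup G_s,\,2sH-b_cQ-c^2)$ for all $s$ and $c$, and $y\in W_{s,c}$.

For large $N$ all heights are positive, and the number of columns is $O(|Z|Q^2)\le N^7$.

*A typical sample.* Let $n_s$ be the number of sampled series from $O_s$. By Chernoff bounds and a union bound, the following hold with high probability:

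- no nonzero series is drawn twice, and the zero series is drawn at least $m+2$ times,
- the numbers $n_s,n_s-1,\dots,n_s-m$ lie in $Z$ for every $s$,
- the number of draws from each guard or timer group is $1+o(1)$ times its expectation, uniformly over the groups. In particular, it is at least two.

Each $n_s$ is binomial with a fixed success probability, so its residue modulo $C$ is asymptotically uniform. Hence, with probability at least $1-1/r-o(1)$, the listed properties hold and no $n_s$ is divisible by $C$. We work on this event.

*The greedy run.* Let $A$ be either $S$, or $S-F$ for a fold $F$ without guards or timers. Let $n'_s$ be the number of members of $O_s$ in $A$. We claim that the run on $A$ begins by removing all sampled members of
$$G_1,\ W_{1,n'_1},\ G_2,\ W_{2,n'_2},\ \dots,\ W_{r-1,n'_{r-1}},\ G_r, \tag{9}$$
one group after another.

The zero series is repeated and is never removed. The gain of a nonzero series is therefore the total height of the columns in which it is the only remaining nonzero entry. Suppose inductively that the removals so far follow (9), and call the first unfinished group in (9) the *current* group. The gains are as follows.

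- An ordinary series has gain at most $2N|Z|Q<H$.
- A guard in the current group $G_s$ has gain at least $(2s-1)H$, from a column of type 1 or 2. A guard in a later group has gain zero, since its own group is intact and every timer group of the preceding stage still has a member.
- A timer outside the current group gains nothing from columns of type 2, since its group is intact.
- A timer in $W_{s,c}$ gains nothing from columns of types 3 and 4 while $G_s$ has a member. After that, with $n=n'_s$, it gains from them exactly
$$b_c(Q-n)+2sH-b_cQ-c^2\ =\ 2sH-(c-n)^2-n(2N+2-n). \tag{10}$$

The value (10) is less than $2sH$. It is maximized only at $c=n$, where it exceeds $(2s-1)H$.

If the current group is $G_s$, only timers of stages before $s$ have positive gain, so every series outside $G_s$ has gain below $(2s-1)H$. If the current group is $W_{s,n'_s}$, its members beat the other timers of stage $s$ by (10), and all other series have gain below $(2s-1)H$. In both cases the next removal comes from the current group. This proves the claim.

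Let $k_s(A)$ be the step that removes the last member of $G_s$. Every guard in $G_s$ lies above every series of $O_s$, so
$$O_s\subseteq B_k(A)\quad\text{for }k<k_s(A). \tag{11}$$
For $k\ge k_s(A)$, on the other hand, every $o\in O_s$ that does not occur in $A$ lies outside $B_k(A)$. To see this, take a timer $y$ of stage $s$ that was not sampled, which is possible as $Q>N$. In the column of type 3 for $y$ and $o$, all remaining series are zero.

Put $k^*=k_r(S)=O(\lambda)$. We have shown that $B_{k^*}(S)$ excludes probability mass at least $v(1-N/Q)$.

*The delay.* Call a fold *regular* if it contains no guard, no timer, and at most one series from each ordinary group. We show that a regular fold $F$ makes at most one error at step $k^*$, and none if it has no ordinary series.

The zero series is never an error. So let $s$ be the smallest index such that $F$ meets $O_s$. If $s=r$ there is nothing more to prove. If $s<r$, the runs on $S$ and $S-F$ remove the same groups up to $G_s$. They then remove $W_{s,n_s}$ and $W_{s,n_s-1}$, respectively, and then $G_{s+1}$. Since $C$ does not divide $n_s$,
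$$k_{s+1}(S-F)-k_{s+1}(S)=(1+o(1))D_s\lambda .$$
The remaining stages on $S$ take less time than this:
$$k^*-k_{s+1}(S)\ \le\ (1+o(1))\lambda\sum_{u=s+1}^{r-1}(CD_u+1)\ \le\ (1+o(1))\frac{2C}{4C-1}D_s\lambda ,$$
and $2C/(4C-1)\le2/3$. Thus $k_{s+1}(S-F)>k^*$. By (11), the only possible error in $F$ is its single member of $O_s$.

*The error count.* Unconditionally, the folds are independent and identically distributed. A fold contains an ordinary series with probability $1-(1-v)^m$, and fails to be regular with probability at most $m^2/(2r)+o(1)$. With high probability, the fractions of such folds are within $o(1)$ of their expectations. A fold that is not regular makes at most $m$ errors. So $e(k^*)/N$ is at most the left-hand side of (8) plus $o(1)$.

Since also $k^*\le K_{\max}$, we get $K_{\rm eff}\ge k^*$ with probability at least $1-1/r-o(1)$. The returned band is then contained in $B_{k^*}(S)$. □

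*Proof of Theorem 1* Every subsequence has a further subsequence on which $m$ is constant or tends to infinity. For constant $m$, Theorem 4 gives the lower bound. The upper bound is trivial if $m\alpha\ge1$, and otherwise follows from Theorem 2 and the continuity of $w_m$. If $m\to\infty$, then eventually $w_m(\alpha)=1$, and we apply Theorem 3 with arbitrarily large $\mu$. □

### 5.3 Bands based on Euclidean distance

Korpela et al. (2014) also apply their control procedure to the method L2. There $B_k(S)$ is the envelope of the $|S|-k$ series nearest to the mean of $S$ in Euclidean distance. These bands are nested too, but leave-one-out cross validation does not control their error rate.

**Theorem 5** *Let $m=1$ and $N\to\infty$ with $2M/N\to\mu\in(0,\infty)$, and assume (3). For every $\epsilon>0$ there are distributions on $\mathbb R^M$ for which the cross-validated L2 band has $\liminf{\rm FWER}\ge\mu(1-e^{-1/\mu})-\epsilon$.*

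*Proof* Fix $0<\delta<\alpha$. Put $\beta=N^{-1/5}$, $\gamma=N^{-9/10}$ and $u=(\delta+3\gamma-3\beta)/(1-2\beta)$. There are four types of series, with the following values in the first column:

- a *guard*, with probability $\gamma$, has the value 3,
- a *plain* series, with probability $\delta$, has the value 1,
- a *decoy*, with probability $\beta$, has a value uniform on the interval $J$ of length $N^{-2/5}$ centered at $2u-3$,
- an *ordinary* series, with the remaining probability, has the value 0.

The first column has expectation $u$, and $u\to\delta$. In the other $M-1$ columns, guards and ordinary series are as in the ordinary columns of Theorem 3, multiplied by $N^{-3}$, and the other types are zero. These columns change each distance to the mean by $o(N^{-2})$.

Let $\hat u$ be the sample mean of the first column, let $z=2\hat u-3$, and let $g$ be the number of guards. With high probability $z$ lies in the middle half of $J$, guards of both signs occur, and $g\le2N^{1/10}$. Also with high probability, every subinterval of $J$ of length $\delta/(2N)$ contains at least $g$ decoys. This follows from a Chernoff bound on a grid of cells of length $\delta/(4N)$, each with expected count $\delta N^{1/5}/4$.

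Let $k^*$ be $g$ plus the number of decoys whose first value is at most $z+N^{-2}$. Every series of $S$ not counted in $k^*$ is nearer to the mean than every guard. Hence $B_{k^*}(S)$ is the envelope of a set without guards.

Deleting an ordinary series $x$ raises $\hat u$ by $\hat u/(N-1)=(\delta+o(1))/N$, and so raises $2\hat u-3$ by twice this amount. In $S-x$, all decoys with first value at most $z+\delta/N$ are therefore farther from the mean than all series of the other types. There are at least $k^*$ such decoys. Thus only decoys are removed, and $x\in B_{k^*}(S-x)$.

It follows that, with high probability, $e(k^*)\le(\delta+o(1))N$ and $k^*=o(N)$, so that $K_{\rm eff}\ge k^*$. The bound (7) now holds with $\theta=(1-\delta)/\mu$, and we let $\delta\to0$. □

## 6 Related work

The greedy band and its control procedure are due to Korpela et al. (2014). Korpela et al. (2017) allow a series to leave the band at a few time points, and again choose the number of removals empirically. Tatti (2021) gives an $O(\sqrt N)$-approximation for the MWE problem and relates its hardness to minimum $k$-union. We are not aware of an earlier proof or refutation of the FWER guarantee.

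The closest statistical results are those of Barber et al. (2021). They construct a regression algorithm for which the leave-one-out (jackknife) interval has coverage zero. They also prove guarantees for an inflated jackknife interval under a stability assumption, and the assumption-free bound $2\alpha$ for the jackknife+. Theorem 2 needs neither stability nor a change to the reported band, and it loses no factor of two. In our lower bounds the algorithm is given, and only the distribution can be chosen. Counting modulo an integer also appears in the counterexamples of Bian and Barber (2023), where it is built into the algorithm.

Ranking $N+1$ exchangeable observations by a symmetric score is the basic idea of conformal prediction (Vovk et al. 2005). In that language, Lemma 2 shows that the leave-one-out greedy band contains a full conformal prediction set, whose score is the signature in (4).

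Lemma 1 says that the greedy signature has the monotonicity and locality properties of an LP-type problem (Matoušek et al. 1996). For a fixed problem of this kind, the expected error is given by the sampling lemma of Gärtner and Welzl (2001). Gärtner (2015) and Calafiore (2026) show, under different assumptions, that optimal removal of a fixed number of constraints preserves the LP-type structure. Calafiore also proves sharp tail bounds in terms of the smallest subsample that determines the solution. He notes that his argument fails for the number of individually indispensable observations, which is the quantity that leave-one-out cross validation counts. Theorem 2 uses that count, bounds the mean error and not its tail, and lets the number of removals depend on the data.

## 7 Conclusions

We have found the limiting worst-case FWER of the cross-validated greedy band, for i.i.d. series of unrestricted length and a search limit proportional to $N$. Among partitions into equal folds, only leave-one-out attains the nominal level, and folds of $1/\alpha$ or more series admit error rates arbitrarily close to one. As the Appendix shows, leave-one-out also has the same asymptotic cost as a single greedy run, so we recommend it for this algorithm.

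Our examples are artificial and change with $N$. They do not contradict the good behavior that Korpela et al. (2014) observed on their datasets. The guarantee of Theorem 2 is an average over samples, and is not conditional on the sample or on a band being returned.

Two questions remain open. The example for constant fold size uses very long series, and we do not know the exact worst case for a given ratio $M/N$. We also do not know whether leave-one-out cross validation remains valid for i.i.d. data when the greedy algorithm is replaced by an exact MWE solver. Our proof does not apply there, because the order (4) may then change with $k$.

## 8 Appendix

### 8.1 Efficient computation of the leave-one-out errors

A direct implementation of the case $m=1$ runs the greedy algorithm $N$ times. Lemma 1 makes this unnecessary. As in the original algorithm, we count a hash table operation as constant time.

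**Proposition 1** *For $m=1$, the values $e(0),\dots,e(K_{\max})$ can be computed in time $O(MN\log N+MK_{\max})$.*

*Proof* Let $\tau_i$ be the first $k$ with $x_i\notin B_k(S-x_i)$. The bands are nested, so $e(k)=|\{i:\tau_i\le k\}|$. We have $\tau_i=0$ exactly when $x_i$ has positive gain in $S$.

We run the greedy algorithm once on $S$, keeping each column in a sorted doubly linked list as Korpela et al. (2014) do. Consider step $k\ge1$, let $A=S^{k-1}$, and suppose that $\tau_i\ge k$. By Lemma 1(a), the run on $S-x_i$ has reached $A-x_i$, and $x_i\in{\rm env}(A-x_i)$. For $y\in A-x_i$ it follows that
$$U(A-x_i-y)=U(A-y)-d(i,y).$$
Here $d(i,y)$ is the sum of the gaps between the second and third entries, taken over those list ends where $x_i$ and $y$ are the two outermost entries.

By Lemma 1, $\tau_i=k$ exactly when the step on $A-x_i$ has a smaller record than the step on $A$. A series $y$ with $d(i,y)=0$ offers the same pair in both runs. So $\tau_i=k$ exactly when, for some $y$ with $d(i,y)>0$, the pair $(U(A-y)-d(i,y),\,y)$ is smaller than the record on $A$.

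At most $4M$ pairs $(i,y)$ have $d(i,y)>0$. Their values and all nonzero gains can be accumulated from the three outermost entries at each list end. Candidates of equal size are compared by lexicographic rank, and these ranks are computed once in $O(MN\log N)$ time. Each step therefore takes $O(M)$ time. □
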